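\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{problem}{Open problem}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Vol}{\mathrm{vol}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Met}{\mathrm{Met}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ps}{\mathsf{P}_*}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large\bf The volume of the cut polytope and the Parisi constant}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
{\bf Abstract:}
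We study how much volume is added when the cut polytope of a graph is
relaxed to its elliptope or its metric polytope. The elliptope is known to be
asymptotically exact in volume for cycles and for complete graphs. We show
that between these extremes it is exponentially larger, and we find the
exact rate. For a random graph with $n$ vertices, $m$ edges and expected degree
$\Delta$, where $\log n\ll\Delta\ll n$, the $m$-th root of the volume of the
elliptope is asymptotic to $\sqrt{2\pi e/\Delta}$. For the cut polytope it is
smaller by the factor $\Ps\approx0.763$, the Parisi constant of the
Sherrington--Kirkpatrick spin glass. The same formulae hold for expanders of
large girth. For the metric polytope the $m$-th root of the volume
follows a staircase with values $1-2/k$, $k\ge3$, as the density varies. The
last step gives $\Vol(\Met_n)=3^{-\binom n2+o(n^2)}$, which solves a problem
of Avis, Devroye and Deza.
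\end{quote}

\section{Introduction and literature review}

This paper concerns three convex bodies attached to a graph $G$ with $n$
vertices and $m$ edges: the cut polytope $\Cut(G)$, the elliptope $\cI(G)$
and the metric polytope $\Met(G)$. They lie in $[0,1]^m$ and are defined in
Section \ref{def}. The last two are the standard semidefinite and linear
relaxations of the first \cite{DL}. Following Lee and Morris \cite{LM}, we
compare them through the $m$-th roots of their volumes, and we write
\[
\rho(G)=\left(\frac{\Vol(\cI(G))}{\Vol(\Cut(G))}\right)^{1/m}.
\]
This is the counterpart for volumes of the ratio of optimal values, which
Goemans and Williamson \cite{GW} bounded by $1.139$ for non-negative
objectives.

Avis, Devroye and Deza \cite{ADD} computed both volumes for cycles, and found
that their ratio tends to one. They also proved that $\rho(K_n)\le\pi/2$, by
an argument that applies to every graph. Lee \cite{Lee} gave a polynomial-time
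algorithm for $\Vol(\Cut(G))$ on series-parallel graphs. Complete graphs were
recently settled by Hansen.

\begin{thm}[Hansen \cite{Han}]\label{hansen}
$\Vol(\cI(K_n))/\Vol(\Cut(K_n))\to1$ as $n\to\infty$.
\end{thm}

These results might suggest that the elliptope is a tight volume relaxation
on large graphs in general. Our main theorem shows that it is not, and
identifies the loss. Let $g_{ij}$ be independent standard normal variables.
The \emph{Parisi constant} is
\[
\Ps=\lim_{n\to\infty}n^{-3/2}\,\Ex\max_{\sigma\in\{\pm1\}^n}
\sum_{i<j}g_{ij}\sigma_i\sigma_j .
\]
It is the ground state energy of the Sherrington--Kirkpatrick model, and is
given by Parisi's variational formula \cite{Tal,AC}. Numerically,
$\Ps\approx0.763$.

\begin{thm}\label{main}
Let $n\to\infty$ and $\Delta/\log n\to\infty$. Suppose that either
\begin{itemize}
\item[(a)] $G$ is the random graph $G(n,p)$, where $\Delta=np$ and $p\to0$; or
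\item[(b)] $G$ is $\Delta$-regular, its girth tends to infinity, and all its
adjacency eigenvalues except the largest are $o(\Delta)$ in absolute value.
\end{itemize}
Then, with convergence in probability in case (a),
\[
\Vol(\cI(G))^{1/m}=(1+o(1))\sqrt{\frac{2\pi e}{\Delta}},
\qquad
\Vol(\Cut(G))^{1/m}=(\Ps+o(1))\sqrt{\frac{2\pi e}{\Delta}} .
\]
In particular, $\rho(G)\to1/\Ps\approx1.310$.
\end{thm}

Thus the cut polytope occupies a fraction $(\Ps+o(1))^m$ of the elliptope,
however slowly the edge density tends to zero. Case (b) supplies explicit
examples, such as non-bipartite Ramanujan graphs from \cite{LPS} with
$\log n\ll\Delta=n^{o(1)}$.

For $\Met_n=\Met(K_n)$, it is shown in \cite{ADD} that
$-\log\Vol(\Met_n)/\binom n2$ has a limit
$\lambda_{\Met}\in[0.7027,\log3]$. Their first open problem asks for its
value. We obtain it as the case $p=1$ of the following result.

\begin{thm}\label{met}
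Fix $k\ge3$ and let $G=G(n,p)$. Assume that $(np)^{k-1}/n\to\infty$ and, if
$k\ge4$, that $(np)^{k-2}/n\to0$. Then
\[
\Vol(\Met(G))^{1/m}\longrightarrow1-\frac2k
\]
in probability. In particular, $\lambda_{\Met}=\log3$.
\end{thm}

The corresponding question for $K_n$ with bounded distances and no perimeter
inequalities was answered by Kozma, Meyerovitch, Peled and Samotij
\cite{KMPS}, using entropy. Table \ref{tab} places the new results beside the
known ones.

\begin{table}[ht]
\caption{Asymptotic values of $\Vol^{1/m}$. Starred entries are proved here.}
\label{tab}
\centering\renewcommand{\arraystretch}{1.5}
\begin{tabular}{||c|c|c|c|c||}
\hline
$G$ & $\Cut(G)$ & $\cI(G)$ & $\Met(G)$ & $\rho(G)$\\ \hline
$C_n$ & $1$ & $1$ & $1$ & $1$\\
$G(n,p)$, $p\to0$ & $\Ps\sqrt{2\pi e/\Delta}$ (*) & $\sqrt{2\pi e/\Delta}$ (*)
 & $1-2/k$ (*) & $1/\Ps$ (*)\\
$K_n$ & $e^{1/4}\sqrt{\pi/(2n)}$ & $e^{1/4}\sqrt{\pi/(2n)}$ & $1/3$ (*) & $1$\\
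\hline
\end{tabular}
\end{table}

The constant $\Ps$ is familiar from optimal values. Dembo, Montanari and Sen
\cite{DMS} showed that it governs the maximum cut of a sparse random graph,
and Montanari and Sen \cite{MS} found the corresponding semidefinite value.
For a Gaussian objective the optimal value measures the mean width, which
bounds the volume from above by Urysohn's inequality. It does not determine
the volume. For $K_n$ the two mean widths are also in the asymptotic ratio
$\Ps$, and yet Theorem \ref{hansen} holds.

The work therefore lies in the lower bounds. We construct a distribution on
cuts whose edge correlations reproduce a prescribed Gaussian vector, of the
largest length that the mean width permits, up to a small Euclidean error.
The construction starts from a Gibbs measure with noisy couplings. We use
disorder chaos to cap the norm of its correlation matrix at almost no cost in
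free energy. We then show that the correlation on an edge responds linearly to
the weight of that edge, with the same slope on almost all edges.

Several ideas from elsewhere enter here. That chaos produces many nearly
orthogonal states is due to Chatterjee \cite{Cha}, and in exponential form to
Chen, Handschy and Lerman \cite{CHL}. Subag \cite{Sub} and Huang and Sellke
\cite{HS} use orthogonal states to improve concentration in spherical models.
Paouris, Pivovarov and Valettas \cite{PPV} relate concentration of the support
function to near equality in Urysohn's inequality for rotation-invariant
random projections. The projections in this paper are onto coordinate
subspaces, where that invariance is unavailable.

Section \ref{def} fixes notation and states the results that we use.
Section \ref{bounds} reduces volume estimates to questions about random
objective functions. Sections \ref{ell} and \ref{cut} prove the two halves of
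Theorem \ref{main}, and Section \ref{metric} proves Theorem \ref{met}.
Section \ref{open} lists questions that remain.

\section{Definitions}\label{def}

Let $G=([n],E)$ and let $\Pi$ be the set of all pairs from $[n]$. We identify
$\R^\Pi$ with the symmetric matrices of zero diagonal, and regard $\R^E$ as a
subspace. Euclidean norms are written $|\cdot|$ and operator norms
$\|\cdot\|$. For $x\in\R^n$, $e=ij$ and $A\in\R^\Pi$, put
\[
x_e=x_ix_j,\qquad (x\circ A)_e=x_eA_e,\qquad
H_A(x)=\sum_{e\in\Pi}A_ex_e=\tfrac12x^TAx .
\]
The support function of a convex body $C$ is
$h_C(w)=\max_{y\in C}\langle w,y\rangle$.

\begin{dfn}[The three bodies]
$\cC(G)$ is the convex hull of the \emph{cut vectors} $(\sigma_e)_{e\in E}$,
$\sigma\in\{\pm1\}^n$. $\cE(G)$ is the projection to $\R^E$ of the positive
semidefinite matrices with unit diagonal. $\cM(G)$ consists of the
$y\in[-1,1]^E$ such that
\begin{equation}\label{cycle}
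\sum_{e\in Q}w_ey_e\le|Q|-2
\end{equation}
for every cycle $Q$ and all signs $w_e$ with $\prod_{e\in Q}w_e=-1$.
The images of these bodies under $y_e\mapsto(1-y_e)/2$ are $\Cut(G)$,
$\cI(G)$ and $\Met(G)$. \qed
\end{dfn}

This change of coordinates halves $\Vol^{1/m}$. Deleting edges projects each
body onto the remaining coordinates. For $\cM(G)$ see \cite[Section 27.3]{DL}.

\begin{dfn}[Quasirandom sequence]
A sequence of graphs with $n\to\infty$ is \emph{quasirandom} with parameter
$\Delta$ if $\Delta/\log n\to\infty$, the minimum and maximum degrees are
$(1+o(1))\Delta$, and
\begin{equation}\label{quasi}
\max_{\sigma\in\{\pm1\}^n}
\Big|\sum_{e\in E}\sigma_e-\frac\Delta n\sum_{e\in\Pi}\sigma_e\Big|=o(n\Delta).
\end{equation}
\qed
\end{dfn}

The graphs in case (b) of Theorem \ref{main} are quasirandom by the eigenvalue
condition. In case (a), Bernstein's inequality and a union bound show that,
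with probability tending to one, all degrees are
$\Delta+O(\sqrt{\Delta\log n})$ and the left side of \eqref{quasi} is
$O(n\sqrt\Delta)$. Any limit that holds along all quasirandom sequences holds
uniformly on this event, and so holds in probability for $G(n,p)$.

\begin{dfn}[Random weights and Gibbs measures]
Let $g$ be a standard Gaussian vector in $\R^E$, and put $J=g/\sqrt\Delta$.
Let $J^e$ be $J$ with coordinate $e$ set to zero. Let $Z,Z^0,Z^1,Z^2\in\R^\Pi$
have independent $N(0,1/n)$ coordinates, and be independent of each other and
of $J$. For $\beta>0$ define
\[
f(A)=\frac1\beta\log\sum_{\sigma\in\{\pm1\}^n}e^{\beta H_A(\sigma)},\qquad
\nu_A(\sigma)=e^{\beta H_A(\sigma)-\beta f(A)} .
\]
\qed
\end{dfn}

Expectations are taken with $G$ fixed unless we say otherwise. We use freely
the Gaussian concentration, Poincar\'e and interpolation inequalities
\cite{Cha}. Along a quasirandom sequence, $m\sim n\Delta/2$, and
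Theorem 1.1 of Bandeira and van Handel \cite{BvH} gives
\begin{equation}\label{norm}
\Ex\|J\|\le2+o(1).
\end{equation}
By concentration, $\|J\|\le3$ with high probability. Also $\Ex\|Z\|^2=O(1)$.

Two facts about the Sherrington--Kirkpatrick model will be needed. The second
is disorder chaos with exponential decay, in the case of no external field.

\begin{thm}[Guerra and Toninelli \cite{GT}]\label{limit}
For $\beta>0$ and $s\ge0$, the limit $\psi(s)=\lim_n\Ex f(sZ)/n$ exists.
\end{thm}

\begin{thm}[Chen \cite{Chen}]\label{chaos}
For $\beta,t,\alpha>0$ there is a constant $K$ such that, for all $n$,
\[
\Ex\,(\nu_{Z^0+tZ^1}\otimes\nu_{Z^0+tZ^2})
\{(\sigma,\tau):|\langle\sigma,\tau\rangle|>\alpha n\}\le Ke^{-n/K}.
\]
\end{thm}

\section{Volume bounds from random objective functions}\label{bounds}

Our upper bounds come from a standard consequence of Minkowski's first
inequality. The case $q=2$ is Urysohn's inequality.

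\begin{prp}\label{upper}
Fix $q\ge2$. Let $\xi_1,\dots,\xi_m$ be independent, with density
proportional to $e^{-|x|^q/q}$, and let $W_i=|\xi_i|^{q-1}\mathrm{sgn}\,\xi_i$.
As $m\to\infty$, uniformly over convex bodies $C\subset\R^m$,
\[
\Vol(C)^{1/m}\le(c_q+o(1))\frac{\Ex h_C(W)}m,\qquad
c_q=2\Gamma(1+1/q)(eq)^{1/q}.
\]
Here $c_2=\sqrt{2\pi e}$, and $c_q\to2$ as $q\to\infty$.
\end{prp}

\begin{proof}
Let $B_q$ be the unit $\ell_q$ ball. The point $y=\xi/|\xi|_q$ has the cone
measure of $B_q$ and is independent of $|\xi|_q$. The vector
$w=W/|\xi|_q^{q-1}$ is the normal at $y$, scaled so that
$\langle w,y\rangle=1$. Hence $\Ex h_C(w)$ is the mixed volume
$V(B_q,\dots,B_q,C)$ divided by $\Vol(B_q)$. Minkowski's inequality \cite{Sch}
gives
\[
\Ex h_C(W)\ge\Ex|\xi|_q^{q-1}\,\big(\Vol(C)/\Vol(B_q)\big)^{1/m}.
\]
Since $\Ex|\xi_1|^q=1$, we have $\Ex|\xi|_q^{q-1}\sim m^{1-1/q}$. Finally,
$\Vol(B_q)^{1/m}\sim c_qm^{-1/q}$.
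\end{proof}

For lower bounds, approximate membership suffices. A similar step appears in
\cite{Han}. Our errors are larger, so we use a covering argument.

\begin{prp}\label{lower}
Let $G$ be quasirandom, let $C\supseteq\cC(G)$ be a convex body in $\R^E$, and
fix $\gamma>0$. If $\Ex\,\dist(2\gamma J,C)^2=o(n)$, then
\[
\Vol(C)^{1/m}\ge(2\gamma-o(1))\sqrt{2\pi e/\Delta}.
\]
\end{prp}

\begin{proof}
Let $L=\{A\in\R^E:\|A\|\le1/2\}$. The operator norm is submultiplicative for
entrywise products. So for $A\in L$ the matrix $[\sin(\pi A_{ij}/2)]$ has norm
at most $\sinh(\pi/4)<1$, and adding the identity to it gives a correlation
matrix. By the arcsine formula, the signs of a centred Gaussian vector with
this covariance have correlations $A_{ij}$. Thus
$L\subseteq\cC(G)\subseteq C$.

Fix $\delta>0$, and let $B$ be the Euclidean ball of radius $\delta^2\sqrt n$.
With high probability, $2\gamma J\in C+B$ and $|g|^2\ge m-m^{2/3}$. Bounding
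the Gaussian density on this event gives
\[
\Vol(C+B)^{1/m}\ge(2\gamma-o(1))\sqrt{2\pi e/\Delta}.
\]
The dual Sudakov inequality \cite{PT} states that a ball of radius $r$ is
covered by $\exp(O(r^2(\Ex\|g\|_L)^2))$ translates of a symmetric convex body
$L$, where $\|\cdot\|_L$ is the norm with unit ball $L$. Here
$\Ex\|g\|_L=O(\sqrt\Delta)$ by \eqref{norm}. So $B$ is covered by
$e^{O(\delta^2m)}$ translates of $\delta L$, and
\[
\Vol(C+B)\le e^{O(\delta^2m)}(1+\delta)^m\Vol(C).
\]
Now let $\delta\to0$.
\end{proof}

The next definition describes the construction that we carry out for both
the elliptope and the cut polytope.

\begin{dfn}[Linear response]\label{response}
Let $\cK$ be $\cC$ or $\cE$. We say that $\cK$ has \emph{response} $\gamma$
if, for each $\eps>0$, there are a constant $M$ and continuous maps
$S:\R^\Pi\to\R^\Pi$, one for each $n$, with the following properties.
\begin{itemize}
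\item[(i)] $|S(A)|\le M\sqrt n$ and $S(\sigma\circ A)=\sigma\circ S(A)$ for
all $A$ and all $\sigma\in\{\pm1\}^n$.
\item[(ii)] Along every quasirandom sequence, for large $n$,
\[
\Ex\,\dist(S(J),\cK(K_n))^2\le\eps n,\qquad
\Ex\sum_{e\in E}\big(S_e(J)-S_e(J^e)-2\gamma J_e\big)^2\le\eps n .
\]
\end{itemize}
\qed
\end{dfn}

The term $S_e(J^e)$ is the correlation on $e$ produced by the other edges.
Sparsity is used only to remove this term. In case (b) we do so by a parity
argument of the kind used by Chatterjee \cite{ChaEA} for the
Edwards--Anderson model.

\begin{prp}\label{cavity}
If $\cK$ has response $\gamma>0$ and $G$ is as in Theorem \ref{main}, then
\[
\Vol(\cK(G))^{1/m}\ge(2\gamma-o(1))\sqrt{2\pi e/\Delta}.
\]
\end{prp}

\begin{proof}
Fix $\eps$, take $S$ as above, and define $c\in\R^E$ by $c_e=S_e(J^e)$.
Properties (i) and (ii) give
\begin{equation}\label{near}
\Ex\,\dist(2\gamma J+c,\cK(G))^2\le4\eps n,\qquad \Ex|c|^2=O(n).
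\end{equation}

In case (a), average over $G$ as well. For each $e\in\Pi$, the variable
$S_e(J^e)$ is independent of the event $e\in E$, and it equals $S_e(J)$ when
$e\notin E$. Therefore
\[
\Ex|c|^2=\frac p{1-p}\,\Ex\sum_{e\notin E}S_e(J)^2\le\frac{pM^2n}{1-p}=o(n).
\]
By Markov's inequality, $\Ex[\,|c|^2\mid G\,]=o(n)$ in probability. As $\eps$
is arbitrary, Proposition \ref{lower} applies.

In case (b), expand $c_{ij}$ in Hermite polynomials of $g$. These are indexed
by multigraphs supported on $E\setminus\{ij\}$. Replacing $g$ by
$\sigma\circ g$ multiplies $c_{ij}$ by $\sigma_i\sigma_j$. So a multigraph can
have a nonzero coefficient only if its vertices of odd degree are exactly $i$
and $j$. It then contains a path from $i$ to $j$, and has at least $\ell-1$
edges, where $\ell$ is the girth.

Fix $r\in(0,1)$. In \eqref{near}, replace $g$ by $rg+\sqrt{1-r^2}\,g'$, where
$g'$ is an independent copy, and average over $g'$. This multiplies the
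Hermite terms of degree $j$ by $r^j$. Thus $J$ becomes $rJ$, and $c$ becomes a
vector $c'$ with $\Ex|c'|^2\le r^{2\ell-2}\Ex|c|^2=o(n)$. The squared distance
to a convex set is convex, so
\[
\Ex\,\dist(2\gamma rJ+c',\cK(G))^2\le4\eps n.
\]
Since $\eps$ and $1-r$ are arbitrarily small, Proposition \ref{lower} applies
again.
\end{proof}

\section{Asymptotic volume of the elliptope}\label{ell}

For the elliptope, the resolvent provides the required map.

\begin{prp}\label{ellresponse}
$\cE$ has response $1$.
\end{prp}

\begin{proof}
Fix $z$ with $\mathrm{Im}\,z>0$. Implied constants may depend on $z$. Let
$R(A)=(zI-A)^{-1}$, so that $\|R(A)\|\le1/\mathrm{Im}\,z$. Let $\omega$ be the
root of $\omega^2-z\omega+1=0$ with $|\omega|<1$. Then
$\mathrm{Im}\,\omega<0$, $|\omega|\le1/\mathrm{Im}\,z$, and $\omega\to1$ as
$z\to2$.

Write $R=R(J)$. We first recall the usual proof that
\begin{equation}\label{semi}
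\max_i\Ex|R_{ii}-\omega|^2\to0 .
\end{equation}
The Poincar\'e inequality shows that $R_{ii}$ has variance $O(1/\Delta)$.
Integrate by parts in $zR_{ii}=1+\sum_jJ_{ij}R_{ji}$. With $r_i=\Ex R_{ii}$,
this gives
\[
zr_i=1+\frac1\Delta\sum_{j:\,ij\in E}\Ex(R_{ii}R_{jj}+R_{ij}^2)
=1+\frac{r_i}\Delta\sum_{j:\,ij\in E}r_j+O(1/\Delta).
\]
Subtract $z\omega=1+\omega^2$. If $\mathrm{Im}\,z\ge2$, then
$d=\max_i|r_i-\omega|$ satisfies $2d\le d+o(1)$, so $d\to0$. Vitali's theorem,
applied along any sequence of vertices, extends this to the whole upper
half-plane. This proves \eqref{semi}.

The matrix $Y(A)=\mathrm{Im}\,R(A)/\mathrm{Im}\,\omega$ is positive
semidefinite and has bounded operator norm. Let $S(A)$ be its off-diagonal
part. Property (i) is clear. Let $Y=Y(J)$, and let $D$ be diagonal with
$D_{ii}=\max(1,Y_{ii})^{-1/2}$. The off-diagonal part of $DYD$ lies in
$\cE(K_n)$. In Frobenius norm,
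\[
\|Y-DYD\|_F^2\le4\|Y\|^2\sum_i(Y_{ii}-1)^2 ,
\]
which has expectation $o(n)$ by \eqref{semi}. This is the first part of (ii).

For $e=ij\in E$, the resolvent identity gives
\[
R_{ij}-R(J^e)_{ij}=J_e(R_{ii}R_{jj}+R_{ij}^2)+O(J_e^2).
\]
The entries of $R$ are bounded and $\sum_{i,j}|R_{ij}|^2=O(n)$. Hence
$\sum_{e\in E}|R_e-R(J^e)_e-\omega^2J_e|^2$ is at most a constant times
\[
\sum_i|R_{ii}-\omega|\sum_jJ_{ij}^2+\Big(n\sum_eJ_e^4\Big)^{1/2}+\sum_eJ_e^4 .
\]
This has expectation $o(n)$, by \eqref{semi}, the Cauchy--Schwarz inequality
and $\Ex\sum_eJ_e^4=O(n/\Delta)$. Taking imaginary parts gives the second part
of (ii) with slope
$\mathrm{Im}(\omega^2)/\mathrm{Im}\,\omega=2\,\mathrm{Re}\,\omega$. Since
$\Ex|J|^2\sim n/2$, it remains to take $z$ close to $2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for the elliptope]
We have $h_{\cE(G)}(J)\le n\|J\|/2$, so
$\Ex h_{\cE(G)}(g)\le(1+o(1))n\sqrt\Delta$ by \eqref{norm}.
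Proposition \ref{upper} with $q=2$ gives
\[
\Vol(\cE(G))^{1/m}\le(2+o(1))\sqrt{2\pi e/\Delta}.
\]
Propositions \ref{cavity} and \ref{ellresponse} give the matching lower bound.
Passing to $\cI(G)$ halves both.
\end{proof}

\section{Asymptotic volume of the cut polytope}\label{cut}

Our aim in this section is to show that $\cC$ has response $\Ps$. Throughout,
$G$ is quasirandom.

Fix $\beta>0$. The functions $s\mapsto\Ex f(sZ)/n$ are convex, so $\psi$ is
convex and the convergence in Theorem \ref{limit} is locally uniform for
$s>0$. Also
\begin{equation}\label{psi}
\Ps s\le\psi(s)\le\Ps s+\beta^{-1}\log2 .
\end{equation}
Fix $t>0$ such that $\psi$ is differentiable at $s_0=\sqrt{1+t^2}$, as is the
case for almost every $t$. Set
\[
a=2\psi'(s_0)/s_0,\qquad F(A)=\Ex_Zf(A+tZ).
\]
Convexity and \eqref{psi} give
$\Ps-\beta^{-1}\log2\le\psi'(s_0)\le\Ps$. So $a$ is as close to $2\Ps$ as we
wish when $\beta$ is large and $t$ is small. Implied constants may depend on
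$\beta$ and $t$.

By \eqref{quasi}, the covariances of the Gaussian processes $H_J$ and
$H_{Z^0}$ on $\{\pm1\}^n$ differ by $o(n)$ uniformly. Gaussian interpolation
therefore gives the following comparison. Let $T$ be a nonempty set of
$r$-tuples of sign vectors, where $r\le2$, let $U$ be any real function on $T$,
and let $s$ be fixed. Then, uniformly in $T$ and $U$,
\begin{equation}\label{compare}
\Ex\log\sum_{T}e^{U+\beta s\sum_lH_J(\sigma^l)}
=\Ex\log\sum_{T}e^{U+\beta s\sum_lH_{Z^0}(\sigma^l)}+o(n).
\end{equation}
In particular,
\begin{equation}\label{EF}
\Ex F(sJ)=n\psi\big(\sqrt{s^2+t^2}\big)+o(n).
\end{equation}

We first show that a perturbation of the weights with small Euclidean norm
cannot lower $F$ by much, even when it is chosen with knowledge of $J$.

\begin{prp}\label{robust}
For every $\eps>0$ there is a constant $M=M(\eps,\beta,t)$ such that, with
high probability,
\[
F(J-B)+M\sqrt n\,|B|\ge F(J)-\eps n\qquad\text{for all }B\in\R^\Pi .
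\]
\end{prp}

\begin{proof}
Fix $\delta\in(0,1/4)$ and put $\alpha=\delta^2/8$. Given $J$, let
$\mu=\Ex_Z\nu_{J+tZ}$.

\emph{Step 1: half-spaces have small measure.} Let
\[
X=\log\,(\nu_{J+tZ^1}\otimes\nu_{J+tZ^2})
\{|\langle\sigma,\tau\rangle|>\alpha n\}.
\]
This is a difference of two log-partition functions of the type in
\eqref{compare}. So Theorem \ref{chaos} and Jensen's inequality give
$\Ex X\le-n/K+o(n)$. As a function of the underlying standard normal
variables, $X$ is $O(\sqrt n)$-Lipschitz. Since $X\le0$, concentration gives
$\Ex e^X\le e^{-2cn}$ for large $n$, with $c=c(\delta,\beta,t)>0$. By Markov's
inequality, with high probability
\begin{equation}\label{overlap}
(\mu\otimes\mu)\{|\langle\sigma,\tau\rangle|>\alpha n\}\le e^{-cn}.
\end{equation}
From now on, fix $J$ satisfying \eqref{overlap} and $\|J\|\le3$.

For $u\in[-2,2]^n$, let $T_u=\{\sigma:\langle u,\sigma\rangle\ge\delta n\}$.
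If $T_u$ is nonempty, the mean of $\mu$ conditioned on $T_u$ has squared norm
at least $\delta^2n/4$. This squared norm is the expected inner product of two
independent conditioned samples. By \eqref{overlap}, it is at most
$\alpha n+ne^{-cn}/\mu(T_u)^2$. Hence
\begin{equation}\label{cap}
\mu(T_u)\le3\delta^{-1}e^{-cn/2}.
\end{equation}

\emph{Step 2: avoiding a subspace.} Let $V\subset\R^n$ be any subspace of
dimension $k=\lfloor\eta n\rfloor$, where $\eta>0$ will be chosen below. Given
$\sigma$, let $x$ be the nearest point to $\sigma$ in $[-1,1]^n\cap V^\perp$.
We claim that, for large $n$ and uniformly in $V$,
\begin{equation}\label{move}
\Ex_\mu|\sigma-x|^2\le3\delta n .
\end{equation}

By Lagrange duality there is $v\in V$ such that $x$ is the coordinatewise
truncation of $\sigma-v$ to $[-1,1]$. Let $u(v)$ be the truncation of $v$ to
$[-2,2]$. Then
\[
u(v)_i\,\sigma_i\ge(\sigma_i-x_i)^2+v_ix_i .
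\]
To check this, take $\sigma_i=1$ by symmetry. In the cases $v_i\le0$,
$0\le v_i\le2$ and $v_i\ge2$, the inequality reads $u(v)_i\ge v_i$,
$v_i\ge v_i$ and $2\ge4-v_i$, respectively. Summing over $i$ and using
$\langle v,x\rangle=0$, we obtain
\begin{equation}\label{witness}
\langle u(v),\sigma\rangle\ge|\sigma-x|^2 .
\end{equation}

The $2n$ hyperplanes $v_i=\pm2$ cut $V$ into at most $(2en/k)^k$ regions. On
the closure of each region, $u$ is affine and has norm at most $2\sqrt n$. So
$u(V)$ contains a $\delta\sqrt n$-net of size at most $(10en/(\delta k))^k$.
Choose $\eta$ so small that this is at most $e^{cn/4}$. If
$|\sigma-x|^2>2\delta n$, then \eqref{witness} places $\sigma$ in $T_u$ for
some $u$ in the net. By \eqref{cap}, this has probability $o(1)$. Since
$|\sigma-x|^2\le4n$ always, \eqref{move} follows.

\emph{Step 3: comparing free energies.} Given $B$, let $V$ be spanned by
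eigenvectors for its $k$ largest eigenvalues. The remaining eigenvalues are at
most $\sqrt2\,|B|/\sqrt{k+1}$, so
\[
H_B(x)\le\sqrt{n/\eta}\;|B| .
\]
Sample $Z$, and then $\sigma$ from $\nu_{J+tZ}$. Let $\tau$ have conditionally
independent coordinates in $\{\pm1\}$ with means $x_i$. The conditional mean of
$H_A(\tau)$ is $H_A(x)$ for every $A$.

The Gibbs variational principle says that $f(A)$ is the maximum of
$\Ex H_A+\beta^{-1}\mathrm{Ent}$ over distributions on $\{\pm1\}^n$, attained
at $\nu_A$. Use the conditional law of $\tau$ given $Z$ to bound
$f(J-B+tZ)$ from below. This gives
\[
F(J)-F(J-B)\le\Ex H_B(x)+\Ex\big[H_{J+tZ}(\sigma)-H_{J+tZ}(x)\big]
+\frac{\mathrm{Ent}(\sigma\mid Z)-\mathrm{Ent}(\tau\mid Z)}\beta .
\]
The middle term is at most $\sqrt n\,\Ex(\|J+tZ\|\,|\sigma-x|)$, which is
$O(\sqrt\delta\,n)$ by \eqref{move}. The entropy difference is at most the
entropy of the set $\{i:\sigma_i\ne\tau_i\}$. This set has expected size at
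most $\sqrt\delta\,n$, so its entropy is at most $n\,h_2(\sqrt\delta)$, where
$h_2$ is the binary entropy function. Take $\delta$ small and
$M=\eta^{-1/2}$.
\end{proof}

For a constant $M$, define
\[
\Phi(A)=\min_{B\in\R^\Pi}\big\{F(A-B)+M\sqrt n\,|B|\big\}.
\]
The function $F$ is non-negative and smooth. It is strictly convex because the
functions $1$ and $\sigma_e$, $e\in\Pi$, are linearly independent. So the
minimizer $B(A)$ is unique and continuous in $A$. Put
\[
S(A)=\nabla F(A-B(A)),\qquad \chi_e(A)=\partial_e^2F(A-B(A)).
\]
If $\langle\cdot\rangle$ denotes the average under $\nu_{A-B(A)+tZ}$, then
\begin{equation}\label{Schi}
S_e(A)=\Ex_Z\langle\sigma_e\rangle,\qquad
\chi_e(A)=\beta\big(1-\Ex_Z\langle\sigma_e\rangle^2\big)\in[0,\beta].
\end{equation}
In particular, $S(A)\in\cC(K_n)$.

The function $\Phi$ is convex and $M\sqrt n$-Lipschitz, and
$0\le\Phi\le F$. At each $A$ it is touched from above by the smooth function
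$F(\,\cdot-B(A))+M\sqrt n\,|B(A)|$. Hence $\nabla\Phi=S$. Since $F$ and $\Phi$
are invariant under $A\mapsto\sigma\circ A$, property (i) of
Definition \ref{response} holds. As a function of $A_e$, the difference
$\Phi-\beta A_e^2/2$ is a minimum of concave functions. So $S_e$ is
$\beta$-Lipschitz in $A_e$. Comparison with the touching function gives
\begin{equation}\label{slope}
0\le\partial_eS_e(A)\le\chi_e(A)
\end{equation}
wherever the derivative exists.

The Lipschitz bound makes $\Phi(J)$ so concentrated that a union bound over
all sign vectors is possible. We use this to show that $\chi_e(J)$ is nearly
constant.

\begin{prp}\label{flat}
For every $\zeta>0$ there is a choice of $M=M(\zeta,\beta,t)$ such that, for
large $n$,
\[
\Ex\langle J,S(J)\rangle\ge\Big(\frac a2-\zeta\Big)n,
\qquad
\frac1\Delta\,\Ex\sum_{e\in E}(\chi_e(J)-a)^2\le\zeta n .
\]
\end{prp}

\begin{proof}
Let $\theta>0$ be small, and take $M$ from Proposition \ref{robust} with
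$\eps=\theta^2$. We write $o_\theta(1)$ for a quantity that tends to zero when
first $n\to\infty$ and then $\theta\to0$. The function $F(J)$ is
$O(\sqrt n)$-Lipschitz in $g$. So \eqref{EF} and Proposition \ref{robust}
give, with high probability,
\begin{equation}\label{Philower}
\Phi(J)\ge n\psi(s_0)-2\theta^2n .
\end{equation}
Since $\Phi\ge0$, this also holds in expectation, up to $o(n)$. By convexity,
\[
\theta\langle J,S(J)\rangle\ge\Phi(J)-\Phi((1-\theta)J)
\ge\Phi(J)-F((1-\theta)J).
\]
Taking expectations and using \eqref{EF} gives
$\Ex\langle J,S(J)\rangle\ge(a/2-o_\theta(1))n$. This is the first assertion.

For $\phi\in\{\pm1\}^n$ and $\lambda\in\R$, let
\[
F_{\lambda,\phi}(A)=\Ex_Zf(A+tZ+\lambda t\,\phi\circ Z).
\]
Define $\Phi_{\lambda,\phi}$ from $F_{\lambda,\phi}$ as $\Phi$ was defined from
$F$. Since $F_{\lambda,\phi}(A)$ is jointly convex in $(A,\lambda)$, the
function $\Phi_{\lambda,\phi}(J)$ is convex in $\lambda$. The touching argument
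above, followed by Gaussian integration by parts, gives
\begin{equation}\label{deriv}
\frac{\partial}{\partial\lambda}\Phi_{\lambda,\phi}(J)\Big|_{\lambda=0}
=\frac{t^2}n\sum_{e\in\Pi}\phi_e\chi_e(J).
\end{equation}

We next bound $\Ex F_{\lambda,\phi}(J)$ for $\lambda=\pm\theta$. By
\eqref{compare} we may replace $J$ by $Z^0$, at a cost of $o(n)$. The
expectation is then unchanged if $\phi$ is replaced by a uniformly random
permutation $\phi'$ of itself. Let $\phi''$ have independent signs of mean
$b=n^{-1}\sum_i\phi_i$. With probability at least $1/(n+1)$ it has the same
sum as $\phi$, and conditionally on this it is distributed as $\phi'$.

For $A\in\R^\Pi$, the functions $\pm H_A(x)+\|A\||x|^2/2$ are convex and
$2\|A\|\sqrt n$-Lipschitz on $[-1,1]^n$. On sign vectors they differ from
$\pm H_A$ by a constant. Ledoux's inequality \cite{Led} states that a convex
$L$-Lipschitz function $Q$ of independent variables in $[-1,1]$ satisfies
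$\log\Ex e^{Q-\Ex Q}=O(L^2)$. Since
$H_{\phi\circ Z}(\sigma)=H_{\sigma\circ Z}(\phi)$ and
$\|\sigma\circ Z\|=\|Z\|$, it follows that for every $\sigma$,
\[
\Ex_{\phi'}e^{\beta\lambda tH_{\phi'\circ Z}(\sigma)}
\le(n+1)\exp\big(\beta\lambda tb^2H_Z(\sigma)+O(\theta^2\|Z\|^2n)\big).
\]
Move $\Ex_{\phi'}$ inside the logarithm in $f$ by Jensen's inequality.
Uniformly in $\phi$, we obtain
\begin{align}
\Ex F_{\lambda,\phi}(J)
&\le n\psi\Big(\sqrt{1+t^2(1+\lambda b^2)^2}\Big)+O(\theta^2n)+o(n)\notag\\
&=n\psi(s_0)+\frac{\lambda t^2a}n\sum_{e\in\Pi}\phi_e+o_\theta(1)\,\theta n ,
\label{annealed}
\end{align}
where we used $\sum_{e\in\Pi}\phi_e=(b^2n^2-n)/2$.

Now $\Phi_{\lambda,\phi}\le F_{\lambda,\phi}$, and $\Phi_{\lambda,\phi}(J)$ is
$M\sqrt{n/\Delta}$-Lipschitz in $g$. The probability that it exceeds
\eqref{annealed} by $\theta^2n$, for some $\phi$ and some
$\lambda=\pm\theta$, is therefore at most
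\[
2^{n+1}\exp\big(-\theta^4n\Delta/(2M^2)\big)=o(1).
\]
By convexity, $\lambda$ times the derivative \eqref{deriv} is at most
$\Phi_{\lambda,\phi}(J)-\Phi(J)$. Use both signs of $\lambda$ together with
\eqref{Philower}. With high probability,
\begin{equation}\label{cutnorm}
\max_{\phi}\Big|\sum_{e\in\Pi}\phi_e(\chi_e(J)-a)\Big|\le o_\theta(1)\,n^2 .
\end{equation}

The entrywise product of two cut vectors is a cut vector. So by
\eqref{Schi}, the vector $(\chi_e(J)-a)_{e\in\Pi}$ is a linear combination of
cut vectors whose coefficients have absolute sum at most $2\beta+a$. Then
\eqref{cutnorm} gives $\sum_{e\in\Pi}(\chi_e(J)-a)^2\le o_\theta(1)n^2$. The
vector of squares is again such a combination, with absolute sum at most
$(2\beta+a)^2$. So \eqref{quasi} gives
\[
\frac1\Delta\sum_{e\in E}(\chi_e(J)-a)^2\le o_\theta(1)\,n
\]
with high probability. The left side is always $O(n)$, so the same bound holds
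in expectation. Take $\theta$ small.
\end{proof}

\begin{prp}\label{cutresponse}
$\cC$ has response $\Ps$.
\end{prp}

\begin{proof}
Take $S$ from Proposition \ref{flat}, with $\zeta<1$. Only the second part of
(ii) remains to be checked. For $e\in E$ put $D_e=S_e(J)-S_e(J^e)$. Write
$\chi_e[u]$ for the value of $\chi_e(J)$ when $g_e$ is replaced by $u$, and let
$I_e$ be the interval between $0$ and $g_e$. By \eqref{slope},
\[
|D_e|\le a|J_e|+r_e,\qquad
r_e=\frac1{\sqrt\Delta}\int_{I_e}|\chi_e[u]-a|\,du .
\]
For $u\ne0$, the quantity $\Ex(|g_e|\mathbf 1_{u\in I_e})$ equals the standard
normal density at $u$. So by the Cauchy--Schwarz inequality,
\[
\Ex r_e^2\le\frac1\Delta\,\Ex\Big(|g_e|\int_{I_e}(\chi_e[u]-a)^2du\Big)
=\frac1\Delta\,\Ex(\chi_e(J)-a)^2 .
\]
Since $\Ex|J|^2\sim n/2$, Proposition \ref{flat} gives
$\Ex|D|^2\le(a^2/2+O(\sqrt\zeta))n$ for large $n$. On the other hand, $J_e$ has
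mean zero and is independent of $J^e$, so
\[
\Ex\langle J,D\rangle=\Ex\langle J,S(J)\rangle\ge(a/2-\zeta)n .
\]
Expanding the square gives $\Ex|D-aJ|^2=O(\sqrt\zeta\,n)$. Given $\eps$, first
choose $\beta$ and $t$ so that $a$ is close to $2\Ps$, and then choose $\zeta$
small. This makes $\Ex|D-2\Ps J|^2\le\eps n$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for the cut polytope]
By \eqref{compare} and \eqref{psi}, for every $\beta$,
\[
\Ex h_{\cC(G)}(J)\le\Ex f(J)\le(\Ps+\beta^{-1}\log2+o(1))n .
\]
Proposition \ref{upper} with $q=2$ therefore gives
\[
\Vol(\cC(G))^{1/m}\le(2\Ps+o(1))\sqrt{2\pi e/\Delta}.
\]
Propositions \ref{cavity} and \ref{cutresponse} give the matching lower bound.
Passing to $\Cut(G)$ halves both.
\end{proof}

\section{Asymptotic volume of the metric polytope}\label{metric}

The first two bodies behave in volume like Euclidean balls. The metric
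polytope behaves like a cube, so here we use Proposition \ref{upper} with
large $q$.

\begin{proof}[Proof of Theorem \ref{met}]
We begin with the lower bound. The expected number of $j$-cycles is at most
$(np)^j$, which is $o(n^2p)$ for $3\le j<k$. So with high probability we can
delete $o(m)$ edges and obtain a graph $G'$ with $m'$ edges and girth at least
$k$. By \eqref{cycle}, $\cM(G')$ contains the cube $Q=\{y:|y_e|\le1-2/k\}$,
and $\cM(G)$ contains $[-1/3,1/3]^E$.

Every $y\in Q$ lifts to a point of $\cM(G)$. By convexity, for
$\eps\in(0,1)$ the fibre of $\cM(G)$ over $(1-\eps)y$ contains a cube of side
$2\eps/3$. Hence
\[
\Vol(\Met(G))\ge\big((1-\eps)(1-2/k)\big)^{m'}(\eps/3)^{m-m'} .
\]
Take $m$-th roots, let $n\to\infty$, and then let $\eps\to0$.

For the upper bound, fix $q$ and take $W\in\R^E$ as in
Proposition \ref{upper}. For $s>0$, let $E_s=\{e:|W_e|>s\}$. Let $w^s$ equal
$\mathrm{sgn}\,W$ on $E_s$ and zero elsewhere. Then
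$W=\int_0^\infty w^s\,ds$, so
\[
h_{\cM(G)}(W)\le\int_0^\infty h_{\cM(G)}(w^s)\,ds .
\]
Put $\theta_s=\Pr(|W_e|>s)>0$. Then
$\int_0^\infty\theta_s\,ds=\Ex|\xi_1|^{q-1}\le1$. Taking the randomness of $G$
into account, $w^s$ is a uniformly signed copy of $G(n,\theta_sp)$.

Fix $s$. For $e\in E_s$, let $N_e$ count the $k$-cycles through $e$ in $E_s$
whose signs have product $-1$. Conditionally on $e\in E_s$, its mean is
\[
N\sim\tfrac12n^{k-2}(\theta_sp)^{k-1}\to\infty .
\]
If two distinct paths joining the ends of $e$ share $j$ edges, then they share
at least $j$ internal vertices. So the variance of $N_e$ is at most
$N+O(N^2/(np))=o(N^2)$.

Summing \eqref{cycle} over all $k$-cycles in $E_s$ of sign $-1$ shows that,
for $y\in\cM(G)$,
\[
\sum_{e\in E_s}N_ew^s_ey_e\le\Big(1-\frac2k\Big)\sum_{e\in E_s}N_e .
\]
Dividing by $N$ and using $|y_e|\le1$, we get
\[
h_{\cM(G)}(w^s)\le\Big(1-\frac2k\Big)|E_s|+X_s,\qquad
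X_s=\min\Big\{|E_s|,\ 2\sum_{e\in E_s}|N_e/N-1|\Big\}.
\]
Averaged over both $G$ and $W$, the ratio $X_s/(n^2p)$ is at most $\theta_s$
and tends to zero. By dominated convergence and Markov's inequality,
\[
\Ex_Wh_{\cM(G)}(W)\le(1-2/k+o(1))m
\]
in probability. Proposition \ref{upper} now gives
\[
\Vol(\Met(G))^{1/m}\le\frac{c_q}2\Big(1-\frac2k\Big)+o(1).
\]
Letting $q\to\infty$ completes the proof.
\end{proof}

\section{Conclusion and open problems}\label{open}

Sections \ref{ell} and \ref{cut} determine the volumes of the elliptope and the
cut polytope, up to a factor $e^{o(m)}$, for random graphs of vanishing density
and for expanders of large girth. On these graphs the semidefinite relaxation
loses a factor $1/\Ps$ per edge. Since the metric polytope always contains a
cube of side $1/3$, it loses a factor of order $\sqrt\Delta$ per edge.
Section \ref{metric} gives the exact constant for random graphs in the ranges
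of Theorem \ref{met}.

Together with the bound from \cite{ADD}, Theorem \ref{main} shows that
\[
1.310\approx1/\Ps\le\sup_G\rho(G)\le\pi/2\approx1.571 .
\]
For comparison, the largest value given by the exact volumes of complete graphs
in \cite{ADD} is $\rho(K_4)\approx1.266$.

\begin{problem}
Is $\rho(G)\le1/\Ps$ for every graph $G$?
\end{problem}

At positive density, the term $c$ in Proposition \ref{cavity} can no longer be
discarded by our argument, and Table \ref{tab} shows that both formulae change
by the time $p=1$.

\begin{problem}
For fixed $p\in(0,1)$, does $\rho(G(n,p))$ converge? If so, does the limit
decrease strictly from $1/\Ps$ to $1$ as $p$ increases?
\end{problem}

Propositions \ref{ellresponse} and \ref{cutresponse} apply to all quasirandom
sequences, which leads to a last question.

\begin{problem}
Does Theorem \ref{main} hold for every quasirandom sequence with
$\Delta=o(n)$?
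\end{problem}

\end{document}
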